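# A Short Proof of the Robustness Bounds for the Price-Anticipating Kelly Mechanism with Linear Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kelly mechanism divides a resource in proportion to the bids of its users. Xu, Xiao, Ni, Wang, Wang and Altman studied it with $N\ge2$ benign users and one misbehaving user, who pays to lower their utility. For linear utilities, their main theorem gives six lower bounds on utility, net utility and revenue. Its proof keeps track of how many users bid at each of two equilibria.

We prove all six bounds without counting bidders. Raising the valuation of each inactive user to the equilibrium price changes no share, and the bounds then follow from the Cauchy–Schwarz inequality and one derivative in one variable. We recover the extremal examples, with a correction: two of them attain their bounds only in a limit. The method also proves the accompanying upper bounds for linear utilities, including one previously given as an approximation. For concave utilities, three of the lower bounds persist, but the comparison of net utilities with and without the misbehaving user fails.

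## I. Introduction

A simple way to share bandwidth is to collect a payment from each user and split the capacity in proportion to the payments [1]. When users anticipate their effect on the price, this rule defines a game. Johari and Tsitsiklis [2] proved that, for concave utilities, its equilibrium retains at least $3/4$ of the optimal utility.

Some users want only to harm the others. Vulimiri *et al.* [3] modeled a denial-of-service attacker in this way. Xu *et al.* [4] asked how such a user affects a finite population, and measured the utility of the benign users, their net utility and the operator's revenue. Their main result, Theorem 4 of [4], bounds six ratios of these quantities from below when utilities are linear.

The obstacle identified in [4] is that the attacker can drive benign users out, so the equilibria with and without him have different sets of bidders. The proof there uses the eigenvalues of a Hessian, an extremal problem split by parity, an induction on the number of bidders and a comparison of participation thresholds. We know of no other proof of the theorem.

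Our contributions are the following.

- For linear utilities, we give a self-contained proof of the six lower bounds that needs none of these steps (Theorem 1).
- For linear utilities, we show that an attacker who leaves a fraction $D$ of the resource to the benign users leaves them at least a fraction $D^2$ of their equilibrium net utility. This also closes a gap in [4].
- With the same tools we prove the upper bounds of [4] for linear utilities (Theorem 2), and decide which of the four lower bounds on utility and net utility extend to concave utilities (Theorem 3). Neither result is needed for Theorem 1.

Section II describes the game and Section III states the results. Section IV discusses earlier work, and Section V concludes. The proofs are in the appendix.

## II. Model and Measures

This section recalls the setting of [4].

### A. Basic Model

There are $N\ge2$ benign users $\mathcal A_1,\dots,\mathcal A_N$ and a misbehaving user $\mathcal A_0$. We write $m=N-1$. User $\mathcal A_i$ bids $x_i\ge0$ and receives the share $d_i=x_i/z$, where $z=\sum_{j=0}^Nx_j$ is the price. Nothing is allocated if $z=0$. Sums without limits run over $1\le i\le N$.

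**Game Model:** A benign user has payoff $u_i(d_i)-x_i$. The payoff of $\mathcal A_0$ is $-\theta\sum u_i(d_i)-x_0$, where $\theta>0$ is his *willingness factor*. A Nash equilibrium (NE) is a bid vector at which no user gains by changing his own bid.

**Utility Model:** Except in Theorem 3, utilities are *linear*:
$$u_i(d)=v_id,\qquad 1=v_1\ge v_2\ge\dots\ge v_N>0 .$$

### B. Performance Measures

The total utility, total net utility and revenue are
$$\mathcal U=\sum u_i(d_i),\qquad \mathcal V=\mathcal U-\sum x_i,\qquad \mathcal W=z .$$
The subscript *mal* refers to the NE of the game **MAL**, which includes $\mathcal A_0$. The subscript *nom* refers to the NE of the game **NOM**, which does not.

The benchmarks $\mathcal U_{max}$ and $\mathcal V_{max}$ are suprema over all bids, and both equal $1$ for linear utilities. The benchmark $\mathcal W_{max}$ is the largest value of $\mathcal W_{nom}$ over all valuations normalized as above. As in [4], the six ratios are labeled **B1**–**B6**.

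## III. Efficiency Loss of Benign Users

We first put the equilibria in a form that does not mention the set of bidders, and then state the bounds.

### A. Nash Equilibrium

From now on $z,d_i,U,V$ denote the price, shares, total utility and total net utility at the NE of **MAL**, and $D=\sum d_i\le1$. A hat marks the same quantity in **NOM**, so $\hat D=1$.

**Lemma 1** *(Nash Equilibrium for Linear Utility).* Each game has a unique NE. We have $0<\hat z\le z<1$ and
$$v_id_i=(v_i-z)_+,\qquad v_i\hat d_i=(v_i-\hat z)_+,\tag{1}$$
$$z\ge\theta U,\quad\text{with equality if }x_0>0.\tag{2}$$
If $x_0=0$, the two equilibria coincide.

**Proof:** See the appendix. ∎

A user with $v_i\le z$ receives nothing, just as he would if his valuation were $z$. We therefore put
$$w_i=\max\{v_i,z\},\qquad S=\sum w_i,\qquad H=\sum 1/w_i .$$
Then $w_1=1$, and (1) gives $v_id_i=w_i-z$ and $d_i=1-z/w_i$ for *every* benign user. Summing over all $N$ of them,
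$$U=S-Nz,\qquad D=N-zH,\qquad V=U-zD=\sum v_id_i^2 .\tag{3}$$
The last equality holds because $(v_i-z)d_i=v_id_i^2$. The same identities hold with hats, where $\hat w_i=\max\{v_i,\hat z\}$. Since $\hat D=1$, they give
$$\hat z=\frac m{\hat H},\qquad \hat U=\hat S-\frac{Nm}{\hat H},\qquad \hat V=\hat S-\frac{N^2-1}{\hat H}.\tag{4}$$

### B. Lower and Upper Bounds for Linear Utility Functions

Define
$$\rho=\sqrt{Nm}-m,\qquad \sigma=\sqrt{N^2-1}-m,$$
$$F(v)=\frac{(1-N\theta)(1+mv)}{1+N\theta}+\Big(1+\frac mv\Big)\Big(\frac{\theta(1+mv)}{1+N\theta}\Big)^2 .$$

**Theorem 1** *(Lower Bounds; Theorem 4 of [4]).* For linear utilities, $N\ge2$ and $\theta>0$, the following hold.

- **B1:** $\dfrac{\mathcal U_{mal}}{\mathcal U_{max}}\ge\min\Big\{\dfrac1{1+\theta},\,1-\rho^2\Big\}$.

  The first entry is the smaller one exactly when $\theta>\big((\sqrt{N/m}+1)^2-1\big)^{-1}$. In that case equality holds if $v_2\le\theta/(1+\theta)$. Otherwise it holds if $v_2=\dots=v_N=\rho$. As $N\to\infty$ the bound decreases to $\min\{\frac1{1+\theta},\frac34\}$. For $\theta\le\frac13$, the ratio tends to $\frac34$ when $v_2=\dots=v_N=\frac12$.

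- **B2:** $\dfrac{\mathcal U_{mal}}{\mathcal U_{nom}}\ge\dfrac1{1+\theta}$. The ratio tends to this value as $v_2\to0$.

- **B3:** $\dfrac{\mathcal V_{mal}}{\mathcal V_{max}}\ge\min\{1-\sigma^2,\,F(\tilde v)\}$, where $\tilde v$ is the unique positive root of
  $$2mv^3+(3-2N+\theta^{-2})v^2-1=0.\tag{5}$$
  As $N\to\infty$ the bound is asymptotic to $\min\{\frac1N,\frac N{(1+N\theta)^2}\}$, uniformly for $\theta$ bounded away from $0$.

- **B4:** $\dfrac{\mathcal V_{mal}}{\mathcal V_{nom}}\ge D^2\ge\dfrac1{(1+\theta)^2}$. The ratio tends to the last value as $v_2\to0$.

- **B5:** $\dfrac{\mathcal W_{mal}}{\mathcal W_{max}}\ge\dfrac{\theta N}{(1+\theta)m}$, with equality if $v_2\le\theta/(1+\theta)$.

- **B6:** $\dfrac{\mathcal W_{mal}}{\mathcal W_{nom}}\ge\max\Big\{1,\dfrac{\theta N^2}{(1+N\theta)m}\Big\}$, with equality if $x_0=0$ or if all $v_i=1$.

**Proof:** See the appendix. ∎

Three observations relate this statement to [4].

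(1) *The constants are the same.* We have $\rho^2=m(\sqrt N-\sqrt m)^2$ and
$$\sigma^2=m\big(\sqrt{N+1}-\sqrt m\big)^2=\frac{m\,\big(N+1-\sqrt{N^2-1}\big)}{1+\frac12\big(\sqrt{N^2-1}+m\big)},$$
which are the forms used there. In **B3**, [4] takes a minimum over $N$ expressions like $F(\tilde v)$, one for each number $n$ of benign bidders. We keep only the term $n=N$, so our inequality implies theirs.

(2) *Two equality cases need correcting.* It is stated in [4] that **B2** and **B4** are attained whenever $v_2\le\theta/(1+\theta)$. The numerators do then equal $(1+\theta)^{-1}$ and $(1+\theta)^{-2}$. But $\mathcal A_2$ has a positive share in **NOM**, so both denominators are below $1$. The limit $v_2\to0$ shows that the constants are still best possible.

(3) *The proof of **B4** in [4] has a gap.* Its Step 3 asserts that $\big((1-n^2\theta^2)\Delta+\theta^2\Delta^2\big)/(\Delta-n^2+1)$ increases for $\Delta\ge n^2$. The derivative at $\Delta=n^2$ is $1-n^2(1-\theta^2)$, which is negative for $n=2$ and $\theta=0.6$.

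The upper bounds come from the same identities.

**Theorem 2** *(Upper Bounds; cf. Theorem 5 of [4]).* For linear utilities, $N\ge2$ and $\theta>0$:

- **B1:** $\mathcal U_{mal}/\mathcal U_{max}\le\min\{1,\frac N{1+N\theta}\}$.
- **B2:** $\mathcal U_{mal}/\mathcal U_{nom}\le\min\big\{1,\max\{\frac N{1+N\theta},\frac1{(1+\theta)(1-\rho^2)}\}\big\}$.
- **B3:** $\mathcal V_{mal}/\mathcal V_{max}\le\max\big\{\frac1{(1+\theta)^2},\min\{\frac12,\frac2{(1+2\theta)^2}\}\big\}$.
- **B5:** $\mathcal W_{mal}/\mathcal W_{max}\le\max\{1,\frac{\theta N^2}{(1+N\theta)m}\}$.
- **B6:** $\mathcal W_{mal}/\mathcal W_{nom}\to\infty$ as $v_2\to0$.

Equality holds in **B1** and **B5** if all $v_i=1$.

**Proof:** See the appendix. ∎

In [4], the upper bound on **B2** is offered only as an approximation. Theorem 2 shows that it is a true inequality.

### C. General Utility Functions

*Assumption P* of [4] asks that each $u_i$ be nonnegative, strictly increasing, concave and continuously differentiable, and that $u_i(x_i/z)$ be strictly convex in $x_0$ when $x_i>0$. Under it, **NOM** and **MAL** each have a unique NE (see [2], and [3] as quoted in Theorem 1 of [4]). Only the next theorem uses this fact.

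**Theorem 3** *(Lower Bounds for Concave Utilities).* Under Assumption P, the inequalities **B1**, **B2** and **B3** of Theorem 1 remain valid. The inequality **B4** does not: for each $\theta>1$ there are utilities satisfying Assumption P, depending on $N$, for which $\mathcal V_{mal}/\mathcal V_{nom}\to0$ as $N\to\infty$.

**Proof:** See the appendix. ∎

Theorem 6 of [4], which says that linear utilities are the worst case, must therefore exclude **B4**.

## IV. Related Work

We group earlier work by the ideas we take from it.

*Contest Theory:* With linear utilities, **NOM** is Tullock's lottery contest [5]. The harmonic-mean formula for its total bid goes back to Hillman and Riley [6]. Lemma 1 writes each share as a function of the total bid, which is the share-function method of Cornes and Hartley [7].

*Bandwidth Allocation Games:* Singling out the user of highest valuation, and replacing concave utilities by their tangents, are ideas of Johari and Tsitsiklis [2]. Correa *et al.* [8] revisited the $3/4$ bound and characterized the equilibrium by a variational inequality. Our comparison of two equilibria in **B4** is in that spirit. Caragiannis *et al.* [9] give a short proof of a generalization of the $3/4$ bound. These efficiency bounds do not involve a misbehaving user.

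*Misbehaving Users:* The attacker model is from [3], to which [4] also attributes the limit of **B1** as $N\to\infty$. The six bounds and the extremal valuations are from [4]. So are the versions of (3) and (4) in which the sums run over the bidders only.

*Brief Summary:* Our proof differs from that of [4] in three ways: i) all sums have $N$ terms; ii) Cauchy–Schwarz replaces the multivariate optimizations; and iii) the two equilibria are compared directly.

## V. Conclusion

For linear utilities, the robustness bounds of [4] can be proved without knowing who bids. Once inactive users are assigned the price as their valuation, each equilibrium is described by two sums, and elementary inequalities do the rest. For concave utilities, **B1**–**B3** survive. When $\theta>1$, however, no positive function of $\theta$ alone bounds **B4** from below.

## Appendix: Proofs

### Proof of Lemma 1

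At an NE at least two bids are positive. Indeed, if nobody bids then $\mathcal A_1$ gains by a small bid, and a sole bidder gains by halving his bid. When two bids are positive, each payoff is concave in the user's own bid. Its derivative is $v_i(1-d_i)/z-1$ for $i\ge1$ and $\theta U/z-1$ for $i=0$. Such a profile is therefore an NE exactly when (1) holds and, in **MAL**, (2) holds.

The functions $\sum(1-t/v_i)_+$ and $\sum(v_i-t)_+$ are continuous, decrease strictly on $[0,1]$ and vanish for $t\ge1$. As $N\ge2$, the equations
$$\sum(1-p/v_i)_+=1,\qquad q=\theta\sum(v_i-q)_+$$
have unique solutions $p,q\in(0,1)$.

In **NOM** the shares sum to $1$, so $\hat z=p$. In **MAL**, $D\le1$ means $z\ge p$, with equality exactly when $x_0=0$. Condition (2) then means $z\ge q$, with equality if $z>p$. Hence $z=\max\{p,q\}$. Conversely, these prices define equilibria, because the share of $\mathcal A_1$ lies in $(0,1)$ and so two bids are positive. ∎

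### Proof of Theorem 1

User $\mathcal A_1$ alone contributes $1-z$ to $U$, and all $v_i\le1$. So $1-z\le U\le D$, and (2) gives
$$z\ge\frac\theta{1+\theta},\qquad\text{and}\qquad D\ge U\ge\frac1{1+\theta}\ \text{ if }x_0>0.\tag{6}$$
For real $a_1,\dots,a_N$, Cauchy–Schwarz gives $(\sum a_i)^2\le\hat H\sum a_i^2\hat w_i$, that is,
$$\hat S-\frac{(\sum a_i)^2}{\hat H}\ \ge\ \sum(1-a_i^2)\,\hat w_i.\tag{7}$$

**B1.** If $x_0>0$, use (6). If $x_0=0$, then $U=\hat U$. Take $a=(\rho,1,\dots,1)$, whose sum is $\sqrt{Nm}$. Then (4) and (7) give $\hat U\ge1-\rho^2$. The threshold for $\theta$ and the limit of the bound both follow from $1/\rho=1+\sqrt{N/m}$.

**B2.** If $x_0=0$, the ratio is $1$. Otherwise use (6) and $\hat U\le1$.

**B3.** If $x_0=0$, then $V=\hat V$. Take $a=(\sigma,1,\dots,1)$, whose sum is $\sqrt{N^2-1}$. Then (4) and (7) give $\hat V\ge1-\sigma^2$.

If $x_0>0$, then (2) and (3) give $U=S/(1+N\theta)$ and
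$$V=(1-N\theta)U+H(\theta U)^2 .$$
Let $v$ be the mean of $w_2,\dots,w_N$. Then $S=1+mv$, and $H\ge1+m/v$ by Cauchy–Schwarz. Hence $V\ge F(v)$. Expanding the definition of $F$,
$$(1+N\theta)^2F(v)=1+mv+\theta^2m(1-v)^2\Big(m+\frac1v\Big).\tag{8}$$
The derivative of the right side is $m\theta^2(2mv+3-2N+\theta^{-2}-v^{-2})$, which increases strictly from $-\infty$ to $+\infty$ on $(0,\infty)$. So (5) has one positive root, and this root minimizes $F$.

For the asymptotic form, put $t=m(1-v)$. The right side of (8) is at least $N-t+\theta^2t^2\ge N-1/(4\theta^2)$, and it equals $N$ at $v=1$. Also $1-\sigma^2=1-2m/(N+\sqrt{N^2-1})=1/N+O(N^{-2})$.

**B4.** Put $\delta=z-\hat z\ge0$ and $G=\sum v_id_i\hat d_i$. By (1),
$$v_i\hat d_i-v_id_i\le\delta,\quad\text{with equality if }d_i>0 .$$
Multiplying by $d_i$ and summing gives $G-V=\delta D$. Multiplying by $\hat d_i$ and summing gives $\hat V-G\le\delta$. Eliminate $\delta$ and apply Cauchy–Schwarz:
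$$V+D\hat V\le(1+D)\,G\le(1+D)\sqrt{V\hat V}.$$
For $y=\sqrt{V/\hat V}$ this reads $(y-1)(y-D)\le0$, so $y\ge D$. Finally, $D=1$ if $x_0=0$, and otherwise $D\ge1/(1+\theta)$ by (6).

**B5.** Since $\hat w_i\le1$, (4) gives $\hat z\le m/N$, with equality if all $v_i=1$. So $\mathcal W_{max}=m/N$, and the bound is the first part of (6).

**B6.** We know that $z\ge\hat z$, and hence $H\le\hat H$. By (2), (3), the inequality $SH\ge N^2$ and (4),
$$(1+N\theta)z\ \ge\ \theta S\ \ge\ \frac{\theta N^2}{H}\ \ge\ \frac{\theta N^2}{\hat H}=\frac{\theta N^2}{m}\,\hat z.\tag{9}$$

**Tightness.**

*Case 1: $v_2\le\theta/(1+\theta)$.* By (1) and (6), $\mathcal A_1$ is the only benign bidder. So $x_0>0$ and $z=\theta(1-z)$, which gives
$$z=\frac{\theta}{1+\theta},\qquad U=\frac1{1+\theta},\qquad V=\frac1{(1+\theta)^2}.$$
This settles **B5** and the first case of **B1**. Two users bid in **NOM**, so $\hat z<v_2$ and $1\ge\hat U\ge\hat V\ge\hat d_1^{\,2}\ge(1-v_2)^2$. Letting $v_2\to0$ settles **B2** and **B4**.

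*Case 2: $v_2=\dots=v_N=v$.* Again $\hat z<v$, so (4) gives $\hat U=1+mv-Nmv/(v+m)$. This equals $1-\rho^2$ at $v=\rho$ and $(3N-1)/(4N-2)$ at $v=\frac12$. Since $U\le\hat U$ by (1), the remaining claims in **B1** follow from the lower bound.

*Case 3: $x_0=0$, or all $v_i=1$.* If $x_0=0$, then $z=\hat z$. If $x_0>0$ and all $v_i=1$, then equality holds throughout (9). In both situations $z/\hat z$ equals one entry of the maximum in **B6** and is at least the other. ∎

### Proof of Theorem 2

**B1, B5 and B6.** We have $U\le1$ and $(1+N\theta)U\le U+Nz=S\le N$, which is **B1**. Either $z=\hat z\le m/N$ or $z=\theta U\le N\theta/(1+N\theta)$, which is **B5**. If all $v_i=1$, Case 3 above gives equality in **B5**, and $U=N(1-z)$ then gives equality in **B1**. Finally, **B6** follows from (6) and $\hat z<v_2$.

**B2.** We already know that $U\le\hat U$. Let $\mathcal A_1,\dots,\mathcal A_n$ be the benign bidders in **MAL**. For them $\hat w_i=v_i$, and $\sum_{i\le n}v_i=U+nz\ge(1+n\theta)U$. Put $b=1-\rho=N-\sqrt{Nm}$. Apply (7) with $a_i=1-b/n$ for $i\le n$ and $a_i=1$ otherwise. Since $\sum a_i=\sqrt{Nm}$, we obtain
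$$\hat U/U\ \ge\ b\,(2-bt)(\theta+t),\qquad t=1/n\in[1/N,1].$$
The right side is concave in $t$, so it is smallest at an endpoint. At $t=1$ it equals $(1-\rho^2)(1+\theta)$. At $t=1/N$ it equals $\theta+1/N$, because $b(2-b/N)=N-(N-b)^2/N=1$.

**B3.** Put $r=\sum_{i\ge2}v_id_i=U-(1-z)$. Since $d_1\ge d_2\ge\dots\ge d_N$, (3) gives
$$V\le(1-z)U,\qquad V\le(1-z)^2+rd_2 .$$

*Case 1: $\theta\ge\frac12$.* Let $z_1=\theta/(1+\theta)$ and $z_2=2\theta/(1+2\theta)\ge\frac12$. If $z\ge z_2$, then
$$V\le z(1-z)/\theta\le z_2(1-z_2)/\theta=2/(1+2\theta)^2 .$$
Otherwise $z\in[z_1,z_2]$ by (6). We have $d_2=v_2d_2/(v_2d_2+z)\le r/(r+z)$, and $r\le\ell(z):=z/\theta+z-1$ by (2). Hence
$$V\le(1-z)^2+\frac{\ell(z)^2}{\ell(z)+z}.$$
The square of an affine function divided by a positive affine function is convex. So the right side is at most the larger of its values at $z_1$ and $z_2$, which are $(1+\theta)^{-2}$ and $2(1+2\theta)^{-2}$.

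*Case 2: $\theta<\frac12$.* If $z\ge\frac12$, then $V\le(1-z)U\le\frac12$. Suppose $z<\frac12$. From $\sum_{i\ge2}d_i\le z$ we get
$$V\le(1-z)^2+zr,\qquad r=\sum_{i\ge2}\frac{zd_i}{1-d_i}\le\frac{z^2}{1-z}\le z .$$
If $z\ge\frac13$, this gives
$$V\le(1-z)^2+\frac{z^3}{1-z}=\frac12+\frac{(1-2z)(1-3z)}{2(1-z)}\le\frac12 .$$
If $z<\frac13$, then $1+r\le2(1-z)$, and (2) gives
$$\frac1{(1+\theta)^2}\ge\Big(\frac U{U+z}\Big)^2=\Big(1-z+\frac{zr}{1+r}\Big)^2\ge(1-z)^2+zr\ge V .$$
∎

### Proof of Theorem 3

i) *The bounds **B1**–**B3**.* We use the tangent argument of [2]. At the NE of **MAL**, put $v_i=u_i'(d_i)$, which is positive because $d_i<1$. The first-order conditions involve $u_i$ only through $v_i$. So the same bids form the NE of the linear game with these valuations. Rescale utilities and bids so that $\max v_i=1$, and let $U,V$ be the measures of this linear game.

By concavity, $A=\sum(u_i(d_i)-v_id_i)\ge\sum u_i(0)\ge0$. Each $u_i$ lies below its tangent, so $\mathcal U_{max}$, $\mathcal V_{max}$ and $\mathcal U_{nom}$ are at most $A+1$. Also $\mathcal U_{mal}=A+U$ and $\mathcal V_{mal}=A+V$. Since $(A+y)/(A+1)\ge y$ for $y\le1$, Theorem 1 gives **B1** and **B3**, and (6) gives **B2** when $x_0>0$. When $x_0=0$, the bids form the NE of **NOM** and the ratio in **B2** is $1$.

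ii) *Failure of **B4**.* Fix $\theta>1$ and put $s=1/(1+N\theta)<1/N$. Give every benign user the utility
$$u(d)=\begin{cases}d,&d\le s,\\ s\,\big(1+\ln(d/s)\big),&d\ge s.\end{cases}$$
It is nonnegative, strictly increasing, concave and continuously differentiable. The derivative of $u(x_i/z)$ in $x_0$ is $-d_i^2u'(d_i)/x_i$. This increases strictly with $x_0$, because $d^2u'(d)$ increases strictly with $d$. So Assumption P holds, and the first-order conditions characterize the equilibria.

In **MAL**, these conditions are met by $d_i=s$ and $z=1-s=\theta Ns$, so $\mathcal V_{mal}=Ns^2$. In **NOM**, they are met by $\hat d_i=1/N$ and $\hat z=ms$, so $\mathcal V_{nom}=s\big(1+N\ln(\theta+1/N)\big)$. Therefore, as $N\to\infty$,
$$\frac{\mathcal V_{mal}}{\mathcal V_{nom}}=\frac{Ns}{1+N\ln(\theta+1/N)}\le\frac1{(1+N\theta)\ln\theta}\longrightarrow0 .$$
∎
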